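\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\hide}{\setminus}
\newcommand{\inter}{\mathbin{|||}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\TDI}{\sqsubseteq_{TDI}}
\newcommand{\FDI}{\sqsubseteq_{FDI}}
\newcommand{\NEW}{\mathit{NEW}}
\newcommand{\RUN}{\mathit{RUN}}
\newcommand{\STOP}{\mathit{STOP}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\dom}{dom}

\title{Event-B refinement chains with merging:\\
when they are sound for CSP, and what they can prove}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

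\begin{abstract}
An Event-B development is a chain of refinement steps in which events are introduced, split and merged, and are given the status ordinary, anticipated or convergent. Schneider, Treharne and Wehrheim showed that if nothing is merged and the statuses follow Abrial's rules, then the last machine, with its new events hidden, is a CSP refinement of the first. In this paper we replace this sufficient condition by two equivalences. They hold for machines with finitely many events, arbitrary nondeterminism and natural-number variants. First, we admit merging and arbitrary statuses, and give a condition on the shape of a chain, decidable in polynomial time, which holds exactly when all chains of that shape yield the CSP refinement. Second, we determine which machines such chains can connect when arbitrary predicates are available. A chain with at most $k\geq 1$ variants exists if and only if there is a forward simulation and the new events have ordinal height at most $\omega^k$. We also characterise the machines that can be connected without merging, and find that merging strictly increases what can be proved.
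\end{abstract}

\section{Introduction}

In Event-B \cite{Abrial} a system is developed as a chain of machines $M_0,M_1,\ldots,M_n$, each refining its predecessor. A step may keep an event, split it, merge it with others, or add new events. Every event also has a status. A \emph{convergent} event must decrease the variant of its machine, an \emph{anticipated} event must not increase it, and an \emph{ordinary} event is unconstrained. All proof obligations are local to one step, so a behavioural semantics is needed to say what the chain as a whole has established.

Schneider, Treharne and Wehrheim provided such a semantics in CSP. Their main result \cite[Theorem 5.7]{STW11} is that
\begin{equation}\label{eq:stw}
M_0\;\TDI\; g(M_n\hide\NEW),
\end{equation}
where $\NEW$ collects the events added along the chain, $g$ gives the other events their original names, and $\TDI$ is refinement of traces, divergences and infinite traces. The result assumes that statuses are assigned by Abrial's rules and that no events are merged; merging is left open. Later work treats further development strategies \cite{STW14} and the preservation of temporal properties \cite{STWW14,HSTW16}, again by sufficient conditions.

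Our aim is to find conditions that are necessary as well. Throughout, machines have finitely many events and variants are natural numbers, while state spaces and nondeterminism are unrestricted. There are two questions.

The first is which chains guarantee (\ref{eq:stw}). We call the events of a chain, together with their statuses and their \textbf{refines} clauses, its \emph{scheme}. We admit every scheme, so that $g$ becomes a relation. Theorem~\ref{thm:hiding} shows that all chains with a given scheme satisfy the relational form of (\ref{eq:stw}) if and only if the scheme passes a polynomial-time test. A scheme with $n$ steps that fails the test has a counterexample with at most $n+1$ states per machine. The theorem contains that of \cite{STW11}, settles the case of merging, and covers schemes that break Abrial's rules. Under an additional obligation on enabled events, the conclusion extends to failures.

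The second question is which pairs of machines can be joined by a chain that passes the test. Here we allow arbitrary predicates in the intermediate machines, as is usual for completeness of data refinement. Theorem~\ref{thm:complete} shows that a chain with at most $k\geq1$ variants exists if and only if there is a forward simulation between the two machines and the new events have ordinal height at most $\omega^k$. Refinement chains therefore reach exactly the heights below $\omega^\omega$. Theorem~\ref{thm:mergefree} answers the same question without merging, and so characterises the pairs to which the theorem of \cite{STW11} applies. The two answers differ, already for a machine with one event and two natural-number variables.

\medskip\noindent
Sections~2 and~3 recall the two formalisms and the CSP semantics of machines, and Section~4 defines refinement in each of them. Section~5 answers the first question and Section~6 the second. Section~7 discusses related work.

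\section{Background}

We recall only what is needed below, and refer to \cite{Roscoe} and \cite{Abrial} for full accounts.

\subsection{CSP}

A CSP process is observed through its finite traces, infinite traces, divergences and failures. A divergence is a trace during or after which the process may perform internal steps forever. A failure $(tr,Y)$ records that after the trace $tr$ the process may refuse all events of $Y$. For a finite or infinite trace $u$, we write $u\hide X$ for $u$ without its events from $X$.

We use the following operators, with their usual operational semantics. The process $\RUN_X$ is always ready to perform any event of $X$, and $\STOP$ is $\RUN_\emptyset$. The interleaving $P\inter Q$ runs $P$ and $Q$ independently. The hiding $P\hide X$ makes the events of $X$ internal, and $f(P)$ renames events by the function $f$.

Merging calls for renaming by a relation $F$. Put $F(e)=\{a\mid(e,a)\in F\}$. The process $F^{-1}(P)$ has the states of $P$, and has a transition $p\step{e}p'$ exactly when $P$ has a transition $p\step{a}p'$ with $a\in F(e)$. We apply this operator only to processes without internal steps.

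\subsection{Event-B}

A machine $M$ has variables $v$, an invariant, an initialisation, and a finite set $\alpha M$ of events of the form
\[
\textbf{when}\ H(v)\ \textbf{then}\ v:|\ \mathit{BA}(v,v')\ \textbf{end}.
\]
Here $H$ is the guard, and the before-after predicate $\mathit{BA}$ is the action. Event parameters, if present, are treated as internal nondeterminism. We assume that machines preserve their invariants and are feasible: there is an initial state, and an event whose guard holds has an after-state.

We work semantically. Any set, relation or function may serve as a guard, action, invariant or variant.

\section{CSP semantics for Event-B machines}

A machine determines a transition system, with $v\step{e}v'$ when the guard of $e$ holds at $v$ and its action relates $v$ to $v'$. Conversely, every transition system with finitely many event names and at least one initial state comes from a machine. A machine is \emph{deterministic} if it has one initial state and each state has at most one successor under each event.

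A \emph{run} is a finite or infinite sequence of consecutive transitions. It is an \emph{$X$-run} if all its events lie in $X$, and an \emph{execution} if it starts in an initial state.

The weakest-precondition semantics of \cite{Morgan,Butler}, used in \cite{STW11}, has the following operational reading. The finite and infinite traces of $M$ are the event sequences of its executions. There are no divergences. The pair $(tr,Y)$ is a failure if $tr$ can lead to a state that enables no event of $Y$.

The process $M\hide X$ is divergence-free exactly when no reachable state starts an infinite $X$-run. In that case its finite and infinite traces are the sequences $u\hide X$, for finite and infinite traces $u$ of $M$ respectively. Its failures are then the pairs $(tr\hide X,Y)$ such that $(tr,X\cup Y)$ is a failure of $M$.

We will need the usual ordinal measure of divergence-freedom.

\begin{definition}
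Let $M\hide X$ be divergence-free. The \emph{rank} of a reachable state $w$ and the \emph{height} of $X$ in $M$ are the ordinals
\begin{align*}
\rho_X(w)&=\sup\{\rho_X(w')+1\mid w\step{e}w',\ e\in X\},\\
h_X(M)&=\sup\{\rho_X(w)+1\mid w\text{ reachable}\}.
\end{align*}
If $M\hide X$ can diverge we put $h_X(M)=\infty$, which lies above all ordinals.
\end{definition}

Thus $h_X(M)\le\omega^k$ says that $M\hide X$ is divergence-free and all ranks are below $\omega^k$. We identify an ordinal $\beta=\omega^{k-1}\beta_1+\cdots+\omega^0\beta_k<\omega^k$ with the tuple $(\beta_1,\ldots,\beta_k)\in\nat^k$. The order on these ordinals is then the lexicographic order.

\section{Refinement}

We next fix the refinement relations of the two formalisms.

\subsection{CSP refinement}

We write $P\TDI Q$ if the traces, divergences and infinite traces of $Q$ are among those of $P$. We write $P\FDI Q$ if the same also holds for failures.

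If $g$ is a function on the alphabet of $Q$ and $M$ is a machine, then
\begin{equation}\label{eq:adjoint}
g^{-1}(M)\TDI Q\quad\Longleftrightarrow\quad M\TDI g(Q).
\end{equation}
Indeed, both sides say that $Q$ is divergence-free and that $g$ maps its finite and infinite traces to traces of $M$. We use the left-hand form for relations. It asks that each occurrence of a merged event can be read as \emph{some} event that it refines.

\subsection{Event-B refinement}

In a step from $M$ to $M'$, the \textbf{refines} clauses give a relation $F\subseteq\alpha M'\times\alpha M$. An event $e$ is \emph{new} if $F(e)$ is empty, and is a \emph{merge} if $F(e)$ has several elements. The statuses partition $\alpha M'$ into ordinary events $R$, anticipated events $A$ and convergent events $C$.

A relation $J$ between the states of $M$ and those of $M'$ is an \emph{$F$-simulation} if it meets the following two obligations.
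\begin{description}
\item[INIT.] Every initial state $w$ of $M'$ has an initial state $v$ of $M$ with $J(v,w)$.
\item[SIM.] Let $J(v,w)$ and $w\step{e}w'$. If $e$ is new, then $J(v,w')$. Otherwise there are $a\in F(e)$ and $v'$ with $v\step{a}v'$ and $J(v',w')$.
\end{description}
We write $M\preccurlyeq M'$ if there are an $F$-simulation $J$ and a function $V$ from the states of $M'$ to $\nat$ that meet a third obligation.
\begin{description}
\item[VAR.] Let $J(v,w)$ and $w\step{e}w'$. Then $V(w')<V(w)$ if $e\in C$, and $V(w')\le V(w)$ if $e\in A$.
\end{description}

When $F$ is a partial function, this is the refinement relation of \cite{STW11}. The abstract invariant has been absorbed into $J$, and for feasible machines SIM is the conjunction of the rules GRD\_REF and INV\_REF used there. A variant in \cite{STW11} may be negative where no event of $A\cup C$ is enabled, but replacing it by $\max(V+1,0)$ removes this difference.

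Abrial's rule for merging \cite[Chapter 5]{Abrial} requires the abstract events to have the same action, and the concrete guard to imply the disjunction of their guards. This is a special case of SIM. We call a merge $e$ \emph{strict} if the events of $F(e)$ have one common action and no parameters, so that they differ only in their guards. We prove soundness for all merges, and our counterexamples and the merges added in Theorem~\ref{thm:complete} are strict.

For failures we use one more obligation, of the kind familiar from action systems \cite{Butler}. It is assumed only where we say so.
\begin{description}
\item[ENB.] If $J(v,w)$ and $a$ is enabled at $v$, then $w$ enables a new event or an event $e$ with $a\in F(e)$.
\end{description}

\begin{definition}
A \emph{scheme} $\sigma$ with $n\geq1$ steps consists of finite sets $E_0,\ldots,E_n$ and, for each \emph{level} $1\le i\le n$, a relation $F_i\subseteq E_i\times E_{i-1}$ and a partition $E_i=R_i\uplus A_i\uplus C_i$. We put $N_i=E_i\setminus\dom F_i$.

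A \emph{chain with scheme $\sigma$} is a sequence $M_0\preccurlyeq\cdots\preccurlyeq M_n$ with $\alpha M_i=E_i$, whose steps use these relations and statuses. We denote its simulations by $J_i$ and its variants by $V_i$. Its \emph{number of variants} is the number of levels with $C_i\neq\emptyset$; at other levels $V_i=0$ will do.
\end{definition}

A scheme is \emph{merge-free} if every $F_i$ is a partial function. It is \emph{standard} if it obeys the following rules, in which the events of $E_0$ count as ordinary.
\begin{enumerate}
\item A new event is anticipated or convergent.
\item An event that refines at least one anticipated event is anticipated or convergent.
\item All other events are ordinary.
\item $A_n=\emptyset$.
\end{enumerate}
Theorem 5.7 of \cite{STW11} concerns the standard merge-free schemes in which every $F_i$ is onto.

\section{Event-B refinement as CSP refinement}

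Fix a scheme $\sigma$. Without merging, an event of $M_n$ has a single history through the chain, and one can reason about sets of events. With merging, two occurrences of the same event may have different histories, and may be controlled by different variants. We therefore reason about sets of histories.

\subsection{New and merged events}

\begin{definition}
A \emph{lineage} of $e\in E_n$ is a sequence $\ell=\langle\ell_j,\ldots,\ell_n\rangle$ with $\ell_i\in E_i$, such that $\ell_n=e$, $\ell_{i-1}\in F_i(\ell_i)$ for $j<i\le n$, and either $j=0$ or $\ell_j\in N_j$. It is \emph{rooted} if $j=0$ and \emph{unrooted} otherwise. For $i<j$, $\ell_i$ is undefined. The \emph{composite relation} and the set of new events of $\sigma$ are
\[
G=\{(\ell_n,\ell_0)\mid\ell\text{ is a rooted lineage}\},\qquad \NEW=E_n\setminus\dom G .
\]
The scheme is \emph{separated} if no event has both a rooted and an unrooted lineage.
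\end{definition}

Every event has a lineage. In a merge-free scheme it has only one, so such schemes are separated, and $G$ and $\NEW$ are the $g$ and $\NEW$ of (\ref{eq:stw}).

Given a chain, call a tuple $\bw=(w_0,\ldots,w_n)$ of states \emph{linked} if $J_i(w_{i-1},w_i)$ holds for all $1\le i\le n$. Transitions of the last machine can be lifted to linked tuples.

\begin{lemma}\label{lem:lift}
Every initial state of $M_n$ is the last component of a linked tuple of initial states. If $\bw$ is linked and $w_n\step{e}w'$, then there are a lineage $\ell$ of $e$ and a linked tuple $\bw'$ with $w'_n=w'$ such that
\[
w_i\step{\ell_i}w'_i\ \text{ where $\ell_i$ is defined},\qquad w'_i=w_i\ \text{ elsewhere}.
\]
\end{lemma}

\begin{proof}
For the first claim apply INIT at levels $n,\ldots,1$. For the second, put $\ell_n=e$ and work downwards. Suppose that $w_i\step{\ell_i}w'_i$ has been found. If $i=0$ we are done. If $\ell_i\in N_i$, then SIM gives $J_i(w_{i-1},w'_i)$, and we stop and keep the lower components. Otherwise SIM gives $\ell_{i-1}\in F_i(\ell_i)$ and $w_{i-1}\step{\ell_{i-1}}w'_{i-1}$ with $J_i(w'_{i-1},w'_i)$, and we continue.
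\end{proof}

We write $\bw\step{\ell}\bw'$ for such a \emph{lifted step}. Repeated use of the lemma lifts any run from $w_n$, finite or infinite. In particular, every reachable state of $M_n$ is the last component of a linked tuple. The first consequence extends the account of new events in \cite[Section 5.1]{STW11} to all schemes.

\begin{lemma}\label{lem:run}
Let $U$ be the set of events with an unrooted lineage. Every chain with scheme $\sigma$ satisfies $G^{-1}(M_0)\inter\RUN_U\TDI M_n$.
\end{lemma}

\begin{proof}
Lift an execution of $M_n$. A step with a rooted lineage $\ell$ moves $w_0$ by the event $\ell_0\in G(\ell_n)$, so it is an $\ell_n$-step of $G^{-1}(M_0)$. A step with an unrooted lineage leaves $w_0$ unchanged and can be performed by $\RUN_U$. This gives an execution of the left-hand side with the same trace. Neither side has divergences.
\end{proof}

\subsection{Convergent and anticipated events}

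We now ask which sets of events can be hidden without divergence. A set $L$ of lineages \emph{meets} $C_i$ if $\ell_i\in C_i$ for some $\ell\in L$, and similarly for $R_i$.

\begin{definition}
Level $i$ is \emph{usable} for $L$ if $L$ meets $C_i$ and does not meet $R_i$. A \emph{round} chooses a usable level $i$ and deletes from $L$ all lineages with $\ell_i\in C_i$. A set with no usable level is \emph{balanced}.

Let $L(X)$ be the set of all lineages of events in $X\subseteq E_n$. The scheme \emph{discharges} $X$ if some sequence of rounds reduces $L(X)$ to the empty set. It is \emph{sound} if it is separated and discharges $\NEW$.
\end{definition}

Levels need not be used in the order of the chain. The order chosen does not affect the outcome.

\begin{lemma}\label{lem:rounds}
A sequence of rounds uses each level at most once, and every maximal sequence starting from $L(X)$ ends in the largest balanced subset of $L(X)$. Whether $\sigma$ is separated, and whether it discharges $X$, can be decided in time polynomial in the size of $\sigma$.
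\end{lemma}

\begin{proof}
Once level $i$ has been used, the remaining set does not meet $C_i$, so $i$ is never usable again. Let $K\subseteq L$ be balanced and let $i$ be usable for $L$. Then $K$ does not meet $R_i$, and hence does not meet $C_i$. So the round deletes nothing from $K$. The final set thus contains every balanced subset of $L(X)$, and it is itself balanced.

Lineages are the paths from $E_n$ to $E_0$ or to a new event, in the layered graph whose edges are given by the $F_i$. At any stage, the remaining lineages are the paths of this kind that start in $X$ and avoid $C_i$ for each level $i$ used so far. Whether one of them passes through a given event is a reachability question, so each round takes polynomial time. Separation is likewise a matter of reachability.
\end{proof}

The next lemma shows what the rounds mean for the variants.

\begin{lemma}\label{lem:height}
Consider a chain with scheme $\sigma$.
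\begin{enumerate}
\item Let $i$ be usable for $L$, and let $\bw\step{\ell}\bw'$ with $\ell\in L$. Then $V_i(w'_i)\le V_i(w_i)$, and the inequality is strict if $\ell_i\in C_i$.
\item If $\sigma$ discharges $X$ in $r$ rounds, then $h_X(M_n)\le\omega^r$, and $r$ is at most the number of variants. In particular $M_n\hide X$ is divergence-free.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\ell_i$ is undefined, then $w'_i=w_i$. Otherwise $\ell_i\in A_i\cup C_i$, since $L$ does not meet $R_i$. Now VAR applies, because $J_i(w_{i-1},w_i)$ holds.

(2) Let the rounds use the levels $i_1,\ldots,i_r$, in this order. These levels are distinct and have convergent events, which gives the bound on $r$. For a linked tuple put
\[
\theta(\bw)=\bigl(V_{i_1}(w_{i_1}),\ldots,V_{i_r}(w_{i_r})\bigr)<\omega^r .
\]
Let $\bw\step{\ell}\bw'$ with $\ell\in L(X)$, and let $\ell$ be deleted in round $t$. Then $\ell$ is present at the start of rounds $1,\ldots,t$. By (1), the first $t-1$ components of $\theta$ do not increase and component $t$ decreases. Hence $\theta(\bw')<\theta(\bw)$.

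Every $X$-run from a reachable state can be lifted, so none is infinite. Moreover, every $X$-successor of $w_n$ is the last component of a linked tuple with smaller $\theta$. Induction on $\theta(\bw)$ therefore gives $\rho_X(w_n)\le\theta(\bw)<\omega^r$ whenever $\bw$ is linked and $w_n$ is reachable.
\end{proof}

Conversely, any lineages that survive can be arranged into a loop which all the proof obligations accept.

\begin{lemma}\label{lem:loop}
If $\sigma$ does not discharge $X$, then there is a chain with scheme $\sigma$ in which $M_n\hide X$ diverges. Its machines are deterministic and have at most $n+1$ states, and its merges are strict.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rounds} there is a nonempty balanced subset of $L(X)$. Keep one arbitrary member and, for each $R_i$ that the subset meets, one member witnessing this. The resulting set $K$ is nonempty, is still balanced, and has at most $n+1$ elements. Arrange it as a list. Let $K_i$ be the sublist of lineages for which $\ell_i$ is defined, and let $m_i$ be its length. Then $K_{i-1}$ is a sublist of $K_i$, and $K_n=K$. We count positions from $0$.

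\emph{Machines.} If $m_i=0$, then $M_i$ has the single state $0$ and no transitions. Otherwise its states are $0,\ldots,m_i-1$, with $0$ initial. State $t$ has just one transition. It leads to $(t+1)\bmod m_i$ and is labelled $\ell_i$, where $\ell$ is the entry of $K_i$ at position $t$. All events of $M_i$ can be given the same action, with unused events having a false guard. So all merges are strict.

\emph{Simulations.} For $0\le t\le m_i$, let $c(t)$ be the number of entries among the first $t$ of $K_i$ that belong to $K_{i-1}$. The relation $J_i$ links state $t$ of $M_i$ to state $c(t)\bmod m_{i-1}$ of $M_{i-1}$, or to state $0$ if $m_{i-1}=0$. INIT is clear.

For SIM, let $\ell$ be the entry at position $t$. If $\ell_i$ is new, then $\ell$ is not in $K_{i-1}$, and $c(t+1)=c(t)$. Otherwise $\ell$ is the entry of $K_{i-1}$ at position $c(t)$. The transition of $M_{i-1}$ from $c(t)$ is then labelled $\ell_{i-1}\in F_i(\ell_i)$, and $c(t+1)=c(t)+1$. As $c(m_i)=m_{i-1}$, the link is also preserved when $M_i$ returns to $0$.

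\emph{Variants.} If $K$ does not meet $C_i$, put $V_i=0$. Otherwise $K$ meets $R_i$, so the cycle $M_i$ contains an ordinary transition. Let $V_i(t)$ be the number of convergent transitions taken from $t$ before the first ordinary one. Convergent transitions lower this number by one, and anticipated ones preserve it.

The machine $M_n$ is a nonempty cycle of events from $X$, so $M_n\hide X$ diverges.
\end{proof}

We can now assemble the first main result. It allows some of the new events to stay visible, as in the interface extension of \cite{STW14}.

\begin{theorem}\label{thm:hiding}
Let $\sigma$ be any scheme with $n$ steps, and let $X\subseteq\NEW$. The following are equivalent, and can be decided in polynomial time.
\begin{enumerate}
\item[(a)] $\sigma$ is separated and discharges $X$.
\item[(b)] Every chain with scheme $\sigma$ satisfies
\[
G^{-1}(M_0)\inter\RUN_{\NEW\setminus X}\;\TDI\;M_n\hide X .
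\]
\item[(c)] This refinement holds for every chain with scheme $\sigma$ whose merges are strict and whose machines are deterministic with at most $n+1$ states.
\end{enumerate}
In particular, $G^{-1}(M_0)\TDI M_n\hide\NEW$ holds for all chains with scheme $\sigma$ if and only if $\sigma$ is sound.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By Lemma~\ref{lem:height}, $M_n\hide X$ is divergence-free. So each of its finite or infinite traces is $u\hide X$ for a trace $u$ of $M_n$. By separation, the set $U$ of Lemma~\ref{lem:run} is $\NEW$. Hence $u$ comes from an execution of $G^{-1}(M_0)\inter\RUN_{\NEW}$. All $X$-steps of that execution are performed by $\RUN_{\NEW}$. Omitting them gives an execution of the left-hand side of (b) with trace $u\hide X$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). The left-hand side is divergence-free, so $\sigma$ discharges $X$ by Lemma~\ref{lem:loop}. Suppose that some $e\in\dom G$ has an unrooted lineage $\langle\ell_j,\ldots,\ell_n\rangle$. For $i<j$, let $M_i$ have the single state $0$ and no transitions. For $i\ge j$, let it have states $0$ and $1$, with $0$ initial, and the single transition $0\step{\ell_i}1$. Take the full relation for $J_j$, the identity for the other $J_i$, and $V_i(t)=1-t$. The events of each machine can share one action, so this is a chain of the kind described in (c). Now $M_n\hide X$ has the trace $\langle e\rangle$, whereas the left-hand side can perform only events of $\NEW$. This contradiction shows that $\sigma$ is separated.

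The complexity claim is Lemma~\ref{lem:rounds}.
\end{proof}

Abrial's rules, extended to merges as in Section~4.2, are one way of passing the test.

\begin{corollary}\label{cor:standard}
A standard scheme is sound if and only if it is separated.
\end{corollary}

\begin{proof}
We show that every standard scheme discharges $\NEW$. All lineages in $L(\NEW)$ are unrooted. By rules 1, 2 and 4, such a lineage contains a convergent event, and all its events before the first convergent one are anticipated.

Visit the levels in the order $1,\ldots,n$. Suppose that on reaching level $i$ no remaining lineage has a convergent event below $i$. Then the remaining set does not meet $R_i$. If it meets $C_i$, use level $i$. In either case no remaining lineage now has a convergent event at a level up to $i$. After level $n$, nothing remains.
\end{proof}

Merge-free schemes are separated, so with (\ref{eq:adjoint}) we recover (\ref{eq:stw}). Three examples show what is gained. Each has two steps, with events $p$ and $q$ introduced at level 1.
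\begin{itemize}
\item Let $p$ be anticipated and $q$ convergent, and merge them into $e$ at level 2. Level 1 deletes the lineage $\langle q,e\rangle$ and leaves $\langle p,e\rangle$. So the scheme is sound exactly when $e$ is convergent.
\item Keep $p$ and $q$ apart. Let $p$ be ordinary and then convergent, and let $q$ be convergent and then anticipated. This breaks rules 1, 3 and 4. The scheme is nevertheless sound: level 2 deletes the lineage of $p$, after which level 1 deletes that of $q$.
\item In the previous example, make $q$ ordinary at level 2. Each event is still convergent at some level, but no level is usable and the scheme is unsound.
\end{itemize}

\subsection{Failures}

The obligation ENB also passes along a chain with merges.

\begin{lemma}\label{lem:enb}
Let $\sigma$ be separated, and let every step of a chain with scheme $\sigma$ satisfy ENB. If $\bw$ is linked and $a$ is enabled at $w_0$, then $w_n$ enables an event $e$ with $e\in\NEW$ or $a\in G(e)$.
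\end{lemma}

\begin{proof}
We show by induction on $i$ that $w_i$ enables an event which, with respect to the first $i$ steps, has a lineage that is unrooted or is rooted at $a$. For $i=0$ take $a$. Given such an event at $w_{i-1}$, ENB provides at $w_i$ either an event that refines it, which extends its lineage, or a new event, which starts an unrooted lineage. For $i=n$, an event with an unrooted lineage lies in $\NEW$ by separation.
\end{proof}

To compare refusals, events of $M_0$ that have been merged are given a common name.

\begin{theorem}\label{thm:failures}
Let $\sigma$ be sound, and let every step of a chain with scheme $\sigma$ satisfy ENB. Let $f$ and $g$ be functions on $E_0$ and $\dom G$ respectively, with $g(e)=f(a)$ for all $(e,a)\in G$. Then
\[
f(M_0)\;\FDI\;g(M_n\hide\NEW).
\]
In particular, if $G$ is a partial function then $M_0\FDI G(M_n\hide\NEW)$.
\end{theorem}

\begin{proof}
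Traces, divergences and infinite traces are covered by Theorem~\ref{thm:hiding}. A failure $(s,Y)$ of the right-hand side comes from an execution of $M_n$ with a trace $tr$ such that $g(tr\hide\NEW)=s$. Its last state $w_n$ enables no event of $\NEW$, and no $e$ with $g(e)\in Y$. Lift this execution. By separation, its steps outside $\NEW$ are exactly those with rooted lineages. So we obtain an execution of $M_0$ whose trace is mapped to $s$ by $f$, ending in the component $w_0$ of a linked tuple $\bw$. If $a$ is enabled at $w_0$, then by Lemma~\ref{lem:enb} some $e$ with $a\in G(e)$ is enabled at $w_n$, and so $f(a)=g(e)\notin Y$. Hence $(s,Y)$ is a failure of $f(M_0)$.
\end{proof}

\section{CSP refinement as Event-B refinement}

We turn to the converse direction. Fix machines $M_0$ and $M$ and a relation $G\subseteq\alpha M\times\alpha M_0$, and put $N=\alpha M\setminus\dom G$.

\begin{definition}
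A \emph{development} of $M$ is a chain from $M_0$ to $M_n=M$ whose scheme is sound and has composite relation $G$.
\end{definition}

By Theorem~\ref{thm:hiding}, these are the chains whose shape guarantees $G^{-1}(M_0)\TDI M\hide N$. We first observe that this conclusion is the strongest one that can be drawn about the traces of $M$.

\begin{proposition}\label{prop:traces}
$G^{-1}(M_0)\TDI M\hide N$ holds if and only if some machine $M'$ with the same alphabet, traces and infinite traces as $M$ has a development. One standard step then suffices.
\end{proposition}

\begin{proof}
The refinement depends only on the finite and infinite traces of $M$, so ``if'' follows from Theorem~\ref{thm:hiding}.

For ``only if'', the states of $M'$ are the triples $(v,w,c)$ of a state of $M_0$, a state of $M$ and a natural number. A triple is initial if $v$ and $w$ are. A transition $w\step{e}w'$ with $e\in N$ gives the transitions $(v,w,c+1)\step{e}(v,w',c)$. One with $e\notin N$ gives $(v,w,c)\step{e}(v',w',c')$ for all $c,c'$ and all $v\step{a}v'$ with $a\in G(e)$. Projection to $v$ is a $G$-simulation, and $N$ is convergent with variant $c$.

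Executions of $M'$ project to executions of $M$. Conversely, take an execution of $M$ with trace $u$. By assumption, $G^{-1}(M_0)$ has an execution with trace $u\hide N$, and every block of consecutive $N$-events in $u$ is finite. Combine the two executions, letting $c$ be the number of events left in the current block. This is an execution of $M'$ with trace $u$.
\end{proof}

The machine $M'$ guesses its future, in the manner of a prophecy variable \cite{AL}, and it may deadlock where $M$ does not. For the rest of the section the final machine must be $M$ itself.

\subsection{Chains with merging}

Lemma~\ref{lem:height} bounds the height of the new events in a development. This bound is the only obstacle apart from simulation.

A natural attempt at a proof is to split each new event according to the component of the rank that it lowers. That component depends on the after-state, so the pieces would have different actions and could not be merged strictly. We instead store the rank of the \emph{previous} state, which makes the component a property of the before-state.

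\begin{theorem}\label{thm:complete}
For $k\geq1$ the following are equivalent.
\begin{enumerate}
\item[(a)] $M$ has a development with at most $k$ variants.
\item[(b)] There is a $G$-simulation between $M_0$ and $M$, and $h_N(M)\le\omega^k$.
\item[(c)] $M$ has a standard development with $k+1$ steps and at most $k$ variants, in which all merges after the first step are strict.
\end{enumerate}
Consequently, $M$ has a development if and only if there is a $G$-simulation and $h_N(M)<\omega^\omega$. These statements remain true if ENB is required of every step and of the $G$-simulation.
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(a) is immediate.

(a)$\Rightarrow$(b). Let $J$ consist of the pairs $(w_0,w_n)$ taken from linked tuples. INIT holds by Lemma~\ref{lem:lift}. For SIM, lift a transition $w_n\step{e}w'$ to $\bw\step{\ell}\bw'$. If $e\in N$, then $\ell$ is unrooted and $w'_0=w_0$. Otherwise $\ell$ is rooted by separation, and $w_0\step{\ell_0}w'_0$ with $\ell_0\in G(e)$. The bound on the height is Lemma~\ref{lem:height}(2). If all steps satisfy ENB, then so does $J$, by Lemma~\ref{lem:enb}.

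(b)$\Rightarrow$(c). Let $J$ be a $G$-simulation and write $\rho$ for $\rho_N$. We define a machine $M^*$. Its states are the pairs $(w,\beta)$ with $w$ reachable in $M$ and
\[
\rho(w)<\beta<\omega^k .
\]
Since $\omega^k$ is a limit ordinal, $(w,\rho(w)+1)$ is a state for each reachable $w$. The initial states are the states of this form with $w$ initial. For a state $(w,\beta)$, let $\lambda(w,\beta)\in\{1,\ldots,k\}$ be the first position at which the tuples $\beta$ and $\rho(w)$ differ.

The events of $M^*$ are those of $\dom G$, together with $k$ fresh copies $e^1,\ldots,e^k$ of each $e\in N$. Each transition $w\step{e}w'$ of $M$ gives
\begin{align*}
(w,\beta)&\step{\;e\;}(w',\rho(w')+1) &&\text{if } e\notin N,\\
(w,\beta)&\step{\,e^j\,}(w',\rho(w)) &&\text{if } e\in N\text{ and } j=\lambda(w,\beta).
\end{align*}
The target in the second line is a state because $\rho(w')<\rho(w)$. This machine has two properties.
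\begin{enumerate}
\item[(i)] The events $e^1,\ldots,e^k$ have the same action: perform the action of $e$, and set $\beta$ to $\rho(w)$. The guard of $e^j$ is that of $e$ together with $\lambda(w,\beta)=j$. So exactly one copy is enabled if $e$ is, and none otherwise.
\item[(ii)] A step of $e^j$ leaves $\beta_1,\ldots,\beta_{j-1}$ unchanged and lowers $\beta_j$. This is because $\rho(w)<\beta$ and the two tuples first differ at position $j$.
\end{enumerate}

Put $M_1=\cdots=M_k=M^*$ and $M_{k+1}=M$. In the first step take $F_1=G$, so that the copies $e^j$ are the new events, and link $v$ to $(w,\beta)$ when $J(v,w)$. This is a simulation, because $J$ is one and every transition of $M^*$ comes from a transition of $M$. In steps $2,\ldots,k$ take the identity on events and on states. At each level $i\le k$ put
\[
C_i=\{e^i\mid e\in N\},\qquad A_i=\{e^j\mid e\in N,\ j>i\},\qquad V_i(w,\beta)=\beta_i ,
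\]
and let the other events be ordinary. VAR holds by (ii).

In the last step all events are ordinary. Put $F_{k+1}(e)=\{e^1,\ldots,e^k\}$ for $e\in N$, and $F_{k+1}(e)=\{e\}$ otherwise. Link $(w,\beta)$ to $w$. Every transition of $M$ from $w$ has a counterpart from $(w,\beta)$, so this is a simulation. The merges are strict by (i).

The scheme is standard. All lineages of events in $N$ are unrooted and all others are rooted, and the composite relation is $G$. So the scheme is sound by Corollary~\ref{cor:standard}. Finally, by (i), all steps after the first satisfy ENB, and the first step satisfies it if $J$ does.
\end{proof}

The last step above both merges events and removes the variable $\beta$. If a merging step is required to leave variables and actions untouched, these two tasks can be done in consecutive steps, with no further variant.

When the abstract machine is deterministic, the simulation can be replaced by CSP refinement. The argument for this is the usual one \cite{LV}.

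\begin{corollary}\label{cor:det}
Let $M_0$ be deterministic and let $G$ be a partial function. Then $M$ has a development if and only if
\[
M_0\TDI G(M\hide N)\quad\text{and}\quad h_N(M)<\omega^\omega .
\]
It has a development satisfying ENB if and only if the same holds with $\FDI$. If every state of $M$ has finitely many $N$-successors, the condition on the height can be dropped, and one step suffices.
\end{corollary}

\begin{proof}
The conditions are necessary by Theorems~\ref{thm:hiding}, \ref{thm:failures} and~\ref{thm:complete}. For the converse, let $J(v,w)$ hold if some trace $tr$ leads $M$ to $w$ while $s=G(tr\hide N)$ leads $M_0$ to $v$. INIT is clear, and so is SIM for events of $N$. If $w\step{e}w'$ with $e\notin N$, then $s$ followed by $G(e)$ is a trace of $M_0$. Since $v$ is the only state after $s$, there is a transition $v\step{G(e)}v'$, and $J(v',w')$ holds.

Now assume failures refinement, and let $w$ enable no event of $N$. The failure of $G(M\hide N)$ at $w$ must be matched at $v$. So every event enabled at $v$ is the image of one enabled at $w$, which gives ENB. In both cases Theorem~\ref{thm:complete} applies.

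With finitely many $N$-successors, divergence-freedom makes all ranks finite, by induction on the rank. Then $J$ and the variant $\rho_N$ give a development in one step.
\end{proof}

\subsection{Chains without merging}

Without merging, all occurrences of an event must be controlled by the same variant. The height alone then no longer decides whether a development exists.

\begin{definition}
An event $e$ is \emph{bounded in} $X\subseteq\alpha M$ if for each reachable state $w$ there is a finite bound on the number of occurrences of $e$ in the finite $X$-runs from $w$. Put
\[
X_0=N,\qquad X_{i+1}=\{e\in X_i\mid e\text{ is not bounded in }X_i\}.
\]
\end{definition}

An event that is bounded in $X$ is also bounded in every subset of $X$.

\begin{theorem}\label{thm:mergefree}
Let $G$ be a partial function and $k\geq1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $M$ has a merge-free development with at most $k$ variants.
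\item[(b)] There is a $G$-simulation between $M_0$ and $M$, and $X_k=\emptyset$.
\item[(c)] $M$ has a standard merge-free development with $k$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(a) is immediate.

(a)$\Rightarrow$(b). The simulation exists by Theorem~\ref{thm:complete}. Identify each event with its only lineage. The rounds that discharge $N$ then give sets $N=Y_0\supset Y_1\supset\cdots\supset Y_r=\emptyset$ with $r\le k$.

Let round $t$ use level $i$. Given a reachable state $w$, fix a linked tuple $\bw$ ending in $w$. Any $Y_{t-1}$-run from $w$ lifts to a run from $\bw$. By Lemma~\ref{lem:height}(1), it contains at most $V_i(w_i)$ occurrences of events from $Y_{t-1}\setminus Y_t$. These events are therefore bounded in $Y_{t-1}$.

It follows by induction that $X_t\subseteq Y_t$. Indeed, if $X_{t-1}\subseteq Y_{t-1}$, then an event of $X_{t-1}\setminus Y_t$ is bounded in $Y_{t-1}$, hence in $X_{t-1}$, and so is not in $X_t$. Thus $X_k\subseteq X_r=\emptyset$.

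(b)$\Rightarrow$(c). Put $M_1=\cdots=M_k=M$. The first step uses $G$ and the given simulation, restricted to reachable states of $M$. The later steps use the identity on events and on reachable states. At level $i$ put $C_i=X_{i-1}\setminus X_i$ and $A_i=X_i$, and let the other events be ordinary. This scheme is standard, because $X_0=N$ and $X_k=\emptyset$, and it is sound by Corollary~\ref{cor:standard}.

For reachable $w$, let $V_i(w)$ be the largest number of $C_i$-events in a finite $X_{i-1}$-run from $w$. This number exists because $C_i$ is a finite set of events bounded in $X_{i-1}$. Put $V_i=0$ elsewhere. A transition $w\step{e}w'$ with $e\in X_{i-1}$ can be prefixed to every $X_{i-1}$-run from $w'$. Hence $V_i(w)\geq V_i(w')$, strictly if $e\in C_i$. This is VAR.
\end{proof}

If $G$ is onto, then so are all the $F_i$ constructed here. For such $G$, condition (b) therefore describes exactly the machines to which \cite[Theorem 5.7]{STW11} applies with a chain of $k$ steps. The sets $X_i$ shrink strictly until they become constant, so $\max(1,|N|)$ steps suffice whenever any number does.

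\subsection{Separating examples}

Finally, we show that all these distinctions occur. Let $M_0$ have one state and no events, and let $G=\emptyset$. Then every event is new, and the full relation is a $G$-simulation.

The machine $T_k$ has the states $x\in\nat^k$, all of them initial, and the events $d_1,\ldots,d_k$. The event $d_j$ is enabled when $x_j>0$. It keeps $x_1,\ldots,x_{j-1}$, lowers $x_j$ by one, and gives arbitrary values to $x_{j+1},\ldots,x_k$. The machine $D_k$ has the same transitions, all labelled by a single event $d$. The machine $D_\omega$ is the disjoint union of $D_1,D_2,\ldots$.

The rank of a state $x$ is $x$ itself, read as an ordinal. Indeed, every transition lowers $x$. Moreover, if $j$ is the last nonzero position of $x$, then the $d_j$-successors $y$ of $x$ satisfy $\sup(y+1)=x$. So $T_k$ and $D_k$ have height $\omega^k$, and $D_\omega$ has height $\omega^\omega$.

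\begin{corollary}\label{cor:examples}
Each of these machines satisfies $M_0\FDI M\hide N$. However:
\begin{enumerate}
\item For $k\geq1$, $T_k$ has a standard merge-free development with $k$ steps, and no development with fewer than $k$ variants.
\item For $k\geq2$, $D_k$ has a development with $k+1$ steps and none with fewer steps. It has no merge-free development of any length.
\item $D_\omega$ has no development.
\end{enumerate}
\end{corollary}

\begin{proof}
None of the machines has an infinite run, so hiding all events gives $\STOP$.

(1) The event $d_j$ is bounded in $\{d_j,\ldots,d_k\}$, with bound $x_j$ at state $x$. By induction $X_j\subseteq\{d_{j+1},\ldots,d_k\}$, so Theorem~\ref{thm:mergefree} applies. The lower bound is Lemma~\ref{lem:height}(2).

(2) Existence follows from Theorem~\ref{thm:complete}. By Lemma~\ref{lem:height}(2) at least $k$ variants are needed. With at most $k$ steps, the last level would therefore have a convergent event, which must be $d$. The last variant would then bound all ranks by natural numbers, contradicting $k\geq2$. There are arbitrarily long runs from $(1,0,\ldots,0)$, so $X_i=\{d\}$ for all $i$, and Theorem~\ref{thm:mergefree} excludes merge-free developments.

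(3) This follows from Theorem~\ref{thm:complete}.
\end{proof}

The machines $D_1,D_2,\ldots$ and $D_\omega$ all have the same CSP semantics: they perform any finite number of $d$ events, may refuse after each such trace, and have no infinite trace. Yet $D_1$ needs one step, $D_2$ needs merging, and $D_\omega$ is out of reach. So the height condition in Corollary~\ref{cor:det} cannot be replaced by any condition on the failures, divergences and finite or infinite traces of $M$.

\section{Conclusion}

For machines with finitely many events and natural-number variants, we have determined which shapes of refinement chain guarantee CSP refinement, and which machines such chains can reach. The semantic setting is that of Schneider, Treharne and Wehrheim \cite{STW11}, which rests on the work of Morgan \cite{Morgan} and Butler \cite{Butler}. The journal version \cite{STW14} adds interface extension. The papers \cite{STWW14,HSTW16} carry temporal properties along chains, the second under relaxed constraints between adjacent levels. Stock, Leuschel and Mashkoor \cite{SLM} check failures-divergences refinement of finite-state machines directly, with a function relating their events. We know of no earlier necessary and sufficient condition on schemes, and of no earlier characterisation of the machines that chains can connect.

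Several ingredients come from elsewhere. Anticipated events go back to Abrial, Cansell and M\'ery \cite{ACM}, and it is well known that a standard chain builds up a lexicographic variant. Lemma~\ref{lem:height} applies this idea to lineages, with the levels in any usable order. The rounds of Section~5.2 adapt the pruning procedure for strong fairness conditions of Emerson and Lei \cite{EL}. That unbounded nondeterminism calls for ordinal ranks is classical \cite{AP}. The greedy construction in Theorem~\ref{thm:mergefree} is a semantic analogue of the synthesis of lexicographic linear ranking functions of least dimension \cite{ADFG,BG}. The variable $\beta$ in Theorem~\ref{thm:complete} is a history variable in the sense of Abadi and Lamport \cite{AL}.

Schewe et al.\ \cite{TREBL} prove relative completeness for a temporal logic of Event-B. Their question differs from ours, since their variants range over well-founded sets and are defined in a suitable refinement of the machine under study. We keep both ends of the chain fixed and admit only natural-number variants, and this is where the bound $\omega^\omega$ arises.

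Our completeness results are semantic. They do not say that the intermediate machines can be written in a restricted assertion language, or that their obligations are provable in a fixed theory. Nor have we considered fairness assumptions on events. It would be of interest to know how the test on schemes and the bound $\omega^\omega$ change in their presence.

\end{document}
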